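# Spatial covariance estimation in high dimensions: One realization determines the variogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best linear unbiased prediction requires a covariance function, which must usually be estimated from one realization on a bounded domain. In a fixed dimension the variogram cannot be estimated consistently from such data. High dimensions appear to be worse, since almost all distances between the locations are nearly equal. In this paper it is shown that the variogram does become estimable as the dimension grows. For any $N$ separated locations in the unit ball of $\mathbb R^d$, quadratic forms in the data estimate the entire variogram of any isotropic Gaussian field with error $O((\log N)^{-c}+N^{-c/\log d})$. This includes lags that do not occur in the data. Both terms are necessary, up to the value of $c$, and uniform consistency holds exactly when $\log N/\log d\to\infty$. For the Matérn model, once $N$ exceeds a fixed power of $d$, the multilevel likelihood estimates variance, smoothness and range at the rate $d/\sqrt N$. This rate is attained, and is optimal, up to logarithmic factors. In contrast, at polynomially many random locations on the sphere, quadratic estimating equations with $kN$ nonzero entries carry information $O(\sqrt{kN})$ in some direction. The proofs combine complex analytic extensions of the covariance function with rank bounds for Hadamard products.

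## 1. Introduction

Gaussian random fields are increasingly used to interpolate large datasets with many input variables. The Best Linear Unbiased Predictor (BLUP) depends on the covariance function, and typically a single realization is available to estimate it. There are two apparent obstacles. (I) On a bounded domain different covariance functions can give equivalent Gaussian measures, which no amount of data can separate [19]. (II) In high dimensions the distances between locations concentrate, so the empirical variogram sees essentially one lag.

The first obstacle is well studied when the dimension $d$ is fixed. For the Matérn model, variance and range cannot be separated if $d\le3$ [22]. They can be separated on a grid if $d>4$ [2], and the case $d=4$ is treated in [4, 16]. Consistent likelihood estimation of the smoothness at quasi-uniform locations is proved in [13]. The recent papers [23, 24] describe the estimable parameters of broad classes of models and their efficient estimation. In these works $d$ is fixed and the locations typically fill the domain, which takes exponentially many observations in $d$. Nonparametric consistency is known for growing domains [21].

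The second obstacle appears in the theory of random kernel matrices. For $N\asymp d$ such a matrix depends asymptotically on only a few values and derivatives of the kernel [9]. For $N$ polynomial in $d$, kernel prediction at uniform points on the sphere recovers only a polynomial of bounded degree [10]. On the other hand, for random locations the variance explained by a linear model can be estimated before the model itself can be learned [12]. These arguments rely on the distribution of the locations.

Castrillón-Candás [5], building on [6], developed a multilevel method for high dimensional estimation and prediction. The trend is filtered out, and the Matérn parameters are fitted with a sparse version of the resulting likelihood. Estimation experiments are reported in up to ten dimensions, without a statistical error analysis. This leaves a basic question open: *how much of the covariance function can be learned in high dimensions from far fewer observations than are needed to fill the domain?*

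In this paper that question is answered for isotropic fields observed at arbitrary separated locations. No parametric model is needed. For accuracy $\epsilon$ and large $d$, any $d^{O(\log(1/\epsilon))}$ separated locations suffice to estimate the whole variogram, and $d^{\Omega(\log(1/\epsilon))}$ are necessary even for random locations. For the Matérn model the optimal worst case rate is $d/\sqrt N$, up to logarithms, and the exact multilevel likelihood attains it. Sparse estimating equations lose a power of $N$.

The main tool is a lower bound for matrices of the form $F(|x_i-x_j|^2)$. If such a matrix is small while the analytic function $F$ is not, a contour integral produces a low rank approximation of the identity matrix, which is impossible. Rank bounds for entrywise polynomials go back to the theory of few-distance sets [7] and to Alon [1]. The new step is to combine them with resolvent bounds in the algebra of Schur multipliers. The passage from this bound to an estimator uses the duality of optimal recovery [8]. Quadratic variogram estimators are classical [18].

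Section 2 introduces the problem. Section 3 states the lower bounds for covariance matrices. Section 4 gives the estimators and their optimality, and Section 5 treats sparsification. Appendix A collects background results, and Appendix B contains the proofs.

## 2. Problem setup

Consider the model
$$Z(x)=\mathbf k(x)^{\rm T}\boldsymbol\beta+\varepsilon(x),\qquad x\in\mathbb R^d,\quad d\ge2,$$
where $\boldsymbol\beta\in\mathbb R^p$ is unknown and $\varepsilon$ is a centered Gaussian field with covariance $\phi(|x-y|)$. It is observed at locations $\mathbb S=\{x_1,\dots,x_N\}$, $N\ge2$, in the closed unit ball.

Let $\mathbf Z$ be the data vector, $\mathbf C$ its covariance matrix and $\mathbf X$ the $N\times p$ design matrix, of rank $p$. As in [5], let the rows of $\mathbf W$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf X$. The multilevel data and covariance matrix are
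$$\mathbf Z_W=\mathbf W\mathbf Z,\qquad \mathbf C_W=\mathbf W\mathbf C\mathbf W^{\rm T}.$$
The choice of this basis does not affect the results.

**Definition 1.** For $0<r\le1$, the set $\mathbb S$ is *$r$-separated* if $|x_i-x_j|\ge r$ for all $i\ne j$.

**Remark 1.** Separation is typical in high dimensions. With high probability, up to $e^{cd}$ uniform points on the unit sphere, or in the scaled cube $d^{-1/2}[-1,1]^d$, are $\frac12$-separated. For other datasets the results can be applied to any separated subset.

Let $\Phi_d$ be the class of all $\phi$ with $\phi(0)\le1$ that are the sum of a continuous isotropic covariance on $\mathbb R^d$ and a nugget, which may be zero. The variogram is $\gamma(h)=\phi(0)-\phi(h)$.

If the trend consists of the polynomials of total degree at most $w$, then adding an even polynomial of degree at most $2w$ to $\phi$ changes neither $\mathbf C_W$ nor the BLUP. This motivates the following definition.

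**Definition 2.** A *lag contrast of order $w$* is a finite sum $\Lambda\phi=\sum_l\lambda_l\phi(h_l)$ such that
$$h_l\in\{0\}\cup[r,2],\qquad \sum_l|\lambda_l|\le2,\qquad \sum_l\lambda_lh_l^{2j}=0\quad(j=0,\dots,w).$$

In particular, $\gamma(h)$ is a lag contrast of order zero for $r\le h\le2$.

**Definition 3.** For $\theta=(\sigma^2,\nu,\rho)$ the Matérn covariance is
$$\phi_\theta(h)=\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}h}{\rho}\Big)^\nu K_\nu\Big(\frac{\sqrt{2\nu}h}{\rho}\Big)=\int_0^\infty e^{-th^2}m_\theta(t)\,dt,$$
where $m_\theta(t)=\tau t^{-\nu-1}e^{-\alpha/t}$, $\alpha=\nu/(2\rho^2)$ and $\tau=\sigma^2\alpha^\nu/\Gamma(\nu)$. The parameter lies in a fixed compact box $\Theta\subset(0,\infty)^3$ with nonempty interior.

Write $\mathbf D=(|x_i-x_j|^2)_{ij}$, and let $F[\mathbf D]$ be the matrix obtained by applying $F$ to each entry. The all-ones matrix is $\mathbf J$, and $\circ$ is the entrywise product. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C,K$ may change from line to line. They never depend on $d$, $N$ or the locations.

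## 3. Lower bounds for covariance matrices

The first result bounds a radial function at every lag in terms of its matrix on $\mathbb S$, regardless of which lags occur in $\mathbb S$.

**Theorem 1.** Let $\mathbb S$ be $r$-separated. Let
$$F(z)=\sum_ic_ie^{-t_iz}+q(z),$$
where the sum is finite, $t_i\ge0$, the $c_i$ are real with $\sum|c_i|\le1$, and $q$ is a real polynomial of degree at most $w$ with coefficients in $[-1,1]$. Then
$$\max_{z\in\{0\}\cup[r^2,4]}|F(z)|\le C\Big\{\big(\|F[\mathbf D]\|_*/N\big)^{c}+N^{-c/\log d}\Big\},$$
where $c\le1$ and $C$ depend only on $r$ and $w$.

For Matérn covariances the singularity at the origin gives a much stronger bound. Put
$$\mathbf S=\mathbf C_W(\theta)+\mathbf C_W(\theta'),\qquad \mathbf T=\mathbf S^{-1/2}\{\mathbf C_W(\theta)-\mathbf C_W(\theta')\}\mathbf S^{-1/2},\qquad L=r^{-2}\log(8N).$$

**Theorem 2.** There is $K=K(\Theta)$ with the following property. If $\mathbb S$ is $r$-separated and
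$$N\ge L^K(d^K+pd^2),\tag{1}$$
then for all $\theta,\theta'\in\Theta$
$$\|\mathbf T\|_F^2\ge\frac{N}{d^2L^K}\,|\theta-\theta'|^2.$$

## 4. Multilevel estimators

### 4.1. Nonparametric estimator

The estimators have the form $\mathbf Z^{\rm T}\mathbf M\mathbf Z$, where $\mathbf M$ is symmetric and $\mathbf M\mathbf X=0$. They are therefore functions of $\mathbf Z_W$. The matrix $\mathbf M$ depends on neither $\phi$ nor the data.

**Proposition 3.** Let $\mathbb S'\subset\mathbb S$ be $r$-separated, with $n\le\exp(d^{1/8})$ points and squared distance matrix $\mathbf D'$. Let $z_0\in[r^2/2,4]$ and
$$\eta=\frac{\sqrt{p+(d+3)^w}}{n}\,\big\|(\mathbf D'-z_0\mathbf J)^{\circ(w+1)}\big\|_F.$$
For each lag contrast $\Lambda$ of order $w$ there is an $\mathbf M$ such that, for all $\phi\in\Phi_d$ and $\boldsymbol\beta$,
$$\big\{\mathbb E(\mathbf Z^{\rm T}\mathbf M\mathbf Z-\Lambda\phi)^2\big\}^{1/2}\le C\big(\eta^c+d^{-c}+n^{-c/\log d}\big).$$
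For $w=0$ there are estimators $\hat\gamma(h)=\mathbf Z^{\rm T}\mathbf M_h\mathbf Z$ for which the same bound holds for $\mathbb E\sup_{r\le h\le2}|\hat\gamma(h)-\gamma(h)|$. The constants depend only on $r$ and $w$.

The quantity $\eta$ is small when the distances concentrate. Thus obstacle (II) is what keeps the variance small. Every large set contains a large subset on which distances concentrate, and this gives the main result.

**Theorem 4.** Let the mean be an unknown constant and let $\mathbb S$ be any $r$-separated set. There are estimators $\hat\gamma(h)=\mathbf Z^{\rm T}\mathbf M_h\mathbf Z$ such that for every $\phi\in\Phi_d$
$$\mathbb E\sup_{r\le h\le2}|\hat\gamma(h)-\gamma(h)|\le C\big\{(\log N)^{-c}+N^{-c/\log d}\big\},$$
where $c$ and $C$ depend only on $r$.

**Remark 2.** Since the rows of $\mathbf M_h$ sum to zero,
$$\hat\gamma(h)=-\tfrac12\sum_{i,j}(\mathbf M_h)_{ij}\{Z(x_i)-Z(x_j)\}^2.$$
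This is an empirical variogram with signed weights. The weights solve the convex feasibility problem (8) below. No pair of locations needs to be at a distance close to $h$.

For the random datasets of [5] the first term improves, and large trends are allowed.

**Theorem 5.** Let the locations be independent and uniform on the unit sphere or in $d^{-1/2}[-1,1]^d$. Fix $w$ and $r\le\frac12$. With probability at least $1-Cd^{-1/2}$ over the locations, the conclusions of Proposition 3 hold for every trend with $p\le(d+1)^w$, with the bound
$$C\big(d^{-c}+N^{-c/\log d}\big).$$

The form of these bounds cannot be improved. For a constant mean, let $\mathcal R(\mathbb S)$ be the minimax risk over $\Phi_d$ for the loss in Theorem 4, where all estimators are allowed.

**Theorem 6.** Let $\mathbb S$ lie on the unit sphere and span a subspace of dimension $d_0$. Then $\mathcal R(\mathbb S)\ge c\,d_0^{-1/2}$. If in addition $|\langle x_i,x_j\rangle|\le d^{-1/4}$ for $i\neq j$, then $\mathcal R(\mathbb S)\ge cN^{-9/\log d}$. Here $c$ is absolute.

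**Corollary 7.**

(i) If $d\ge\lceil16\log N\rceil$, some $1$-separated set of $N$ points satisfies
$$\mathcal R(\mathbb S)\ge c\{(\log N)^{-1/2}+N^{-9/\log d}\}.$$

(ii) For uniform points on the sphere, $\mathcal R(\mathbb S)\ge c(d^{-1/2}+N^{-9/\log d})$ with probability tending to one as $d\to\infty$.

(iii) Let $r$ be fixed and $d\to\infty$. Then $\mathcal R(\mathbb S)\to0$ uniformly over $r$-separated sets of $N$ points if and only if $\log N/\log d\to\infty$.

### 4.2. Likelihood estimator

Let $\hat\theta$ maximize over $\Theta$ the multilevel log-likelihood
$$\ell_W(\theta)=-\tfrac12\log\det\mathbf C_W(\theta)-\tfrac12\mathbf Z_W^{\rm T}\mathbf C_W(\theta)^{-1}\mathbf Z_W.$$

**Theorem 8.**

(i) There are $K,C$ depending only on $\Theta$ such that, for every $r$-separated set satisfying (1) and every $\theta\in\Theta$,
$$\mathbb P_\theta\Big(|\hat\theta-\theta|>L^K\frac{d}{\sqrt N}\Big)\le\frac CN.$$

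(ii) For all integers $l\ge2$ and $d\ge2l$ there is a $\sqrt{2/l}$-separated set of $N=\binom dl$ points on which every estimator $\tilde\theta$ satisfies
$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(|\tilde\theta-\theta|\ge c\frac d{\sqrt N}\Big)\ge\frac38.$$
This holds even when the mean is known, with $c=c(l,\Theta)$.

**Remark 3.** For a constant mean, a large fixed $l$ and $d\to\infty$, the sets in (ii) satisfy (1). Hence (i) is optimal up to logarithms. Part (i) also applies in any fixed dimension $d>4K$. For a fixed trend and any locations with $r\ge cN^{-1/d}$, it gives the rate $N^{-1/2+2K/d}$, up to logarithms, for all three parameters.

## 5. Sparsification of the likelihood

Many fast approximations of the likelihood have score functions of the form $\mathbf Z^{\rm T}\mathbf M\mathbf Z-\mathrm{tr}(\mathbf M\mathbf C)$ with $\mathbf M$ sparse. Examples are the Vecchia likelihood [20], the two-taper likelihood [11], and the finest level likelihood of [5] when different cells are treated as independent. Their precision in a direction $u$ is measured by the Godambe information. This is the largest value of the ratio in (2) over linear combinations of the scores.

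**Theorem 9.** Fix $A\ge1$, let $d$ be sufficiently large in terms of $A$, and let $1\le k\le N\le d^A$. Suppose that the mean is zero and that $\mathbb S$ lies on the unit sphere with
$$|\langle x_i,x_j\rangle|\le\sqrt{6\log N/d}\qquad(i\ne j).$$
For each $\theta\in\Theta$ there is a unit vector $u\in\mathbb R^3$ such that every nonzero symmetric $\mathbf M$ with at most $kN$ nonzero entries satisfies
$$\frac{\{\mathrm{tr}(\mathbf M\,\partial_u\mathbf C(\theta))\}^2}{\mathrm{Var}_\theta(\mathbf Z^{\rm T}\mathbf M\mathbf Z)}\le C(A,\Theta)\sqrt{kN}.\tag{2}$$

**Remark 4.** Uniform points on the sphere satisfy the hypothesis with probability at least $1-1/N$. Under (1), letting $\theta'\to\theta$ in Theorem 2 shows that the Fisher information is at least $N/(d^2L^K)$ in every direction. A sparse score can match this only if $k\ge cN/(d^4L^{2K})$. The theorem does not cover scores built from the dense inverse of a sparse matrix.

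## 6. Conclusions

For isotropic Gaussian fields observed at separated locations, the following has been shown.

i) The entire variogram can be estimated from one realization, uniformly over the locations, exactly when $N$ grows faster than every power of $d$.

ii) The worst case nonparametric risk has the form $(\log N)^{-c}+N^{-c/\log d}$. The exact values of the exponents remain open.

iii) For the Matérn model polynomially many observations suffice, and the exact multilevel likelihood attains the optimal rate $d/\sqrt N$ up to logarithms.

iv) Sparse quadratic scores lose a power of $N$ in information.

The metric has been assumed known, and no attempt has been made to optimize the constants.

## Appendix A. Hadamard products and analytic functions

For a complex $n\times n$ matrix $\mathbf A$, let $\|\mathbf A\|_S$ be the infimum of $\max_i\|u_i\|\max_j\|v_j\|$ over all Hilbert space factorizations $A_{ij}=\langle u_i,v_j\rangle$. This is the Schur multiplier norm [15]. The following facts are standard.

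* **(S1)** $\|\mathbf A\circ\mathbf B\|_S\le\|\mathbf A\|_S\|\mathbf B\|_S$ and $\max|A_{ij}|\le\|\mathbf A\|_S\le n\max|A_{ij}|$.
* **(S2)** Gram matrices of unit vectors $(u_i)$ and $(v_i)$ have $S$-norm one. Their difference has $S$-norm at most $2\max_i\|u_i-v_i\|$.
* **(S3)** $\|\mathbf A\circ\mathbf B\|_*\le\|\mathbf A\|_S\|\mathbf B\|_*$. In particular $\|\mathbf A\|_*\le n\|\mathbf A\|_S$. Also, $\mathrm{rank}(\mathbf A\circ\mathbf B)\le\mathrm{rank}\,\mathbf A\cdot\mathrm{rank}\,\mathbf B$.
* **(S4)** A real symmetric $\mathbf A$ has a principal submatrix of size at least $n/2$ and $S$-norm at most $2\|\mathbf A\|_*/n$.

For (S4), use the factorization $\mathbf A=|\mathbf A|^{1/2}\mathrm{sgn}(\mathbf A)|\mathbf A|^{1/2}$ and keep the indices with $|\mathbf A|_{ii}\le2\|\mathbf A\|_*/n$.

Let $g_t(h)=e^{-th^2}$ and $g_\infty(h)=1_{\{h=0\}}$, and let $\mathbf G_t$ be the covariance matrix of $g_t$. Then $\|\mathbf G_t\|_S=1$. The identity $|x-y|^2=|x|^2+|y|^2-2\langle x,y\rangle$ shows that $\|\mathbf D\|_S\le4$ and that $\mathrm{rank}(a\mathbf J+b\mathbf D)\le d+2$ for all $a,b$.

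Two facts about centered Gaussian laws with nonsingular covariances $\mathbf C,\mathbf C'$ are also used.

* **(G1)** With $\mathbf T$ formed from $\mathbf C,\mathbf C'$ as in Section 3, the Hellinger affinity is $\det(\mathbf I-\mathbf T^2)^{1/4}\le\exp(-\|\mathbf T\|_F^2/4)$.
* **(G2)** If $\|\mathbf C^{-1/2}(\mathbf C'-\mathbf C)\mathbf C^{-1/2}\|_F\le\frac12$, Pinsker's inequality bounds the total variation distance by $\frac14$. If a quantity differs by $s$ between the two laws, any estimator then errs by at least $s/2$ with probability at least $\frac38$ under one of them.

The next lemma is a form of Cartan's minimum modulus estimate [14].

**Lemma 10.** Let $0<a<b<1$. Let $f$ be entire, with $|f|\le1$ on the unit disc and $|f(y_*)|=s>0$ for some $|y_*|\le a$. There is $R\in[a,b]$ such that $|f|\ge s^B$ on the circle $|y|=R$, where $B=B(a,b)\ge1$.

*Proof.* Let $\mathcal G(y,v)=\log|(1-\bar vy)/(y-v)|$. Dividing $f$ by the Blaschke product of its zeros $v_k$ in the disc gives
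$$-\log|f(y)|=H(y)+\sum_k\mathcal G(y,v_k),$$
where $H\ge0$ is harmonic. By Harnack's inequality, $H(y)\le CH(y_*)$ for $|y|\le b$. Moreover, $\mathcal G(y,v)\le\mathcal G(|y|,|v|)$ and
$$\int_a^b\mathcal G(R,|v|)\,dR\le C(1-|v|)\le C'\mathcal G(y_*,v).$$
The first inequality holds because the logarithmic singularity is integrable, and $\mathcal G(R,|v|)\le C(1-|v|)$ when $|v|\ge(1+b)/2$. The second follows from
$$2\mathcal G(y,v)\ge\frac{(1-|y|^2)(1-|v|^2)}{|1-\bar vy|^2}.$$
Thus the average over $R\in[a,b]$ of $\max_{|y|=R}(-\log|f(y)|)$ is at most $B\log(1/s)$. ∎

The following is a quantitative form of Schoenberg's theorem [17].

**Lemma 11.** For each $\phi\in\Phi_d$ there is a measure $\mu$ on $[0,\infty]$ of mass at most one such that $\tilde\phi=\int g_t\,d\mu(t)$ has the following property. On every $r$-separated set of $n\le\exp(d^{1/8})$ points in the unit ball, the covariance matrices of $\phi$ and $\tilde\phi$ satisfy
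$$\|\mathbf C-\tilde{\mathbf C}\|_S\le C(r)d^{-1/4}.$$
In particular, $|\phi-\tilde\phi|\le C(r)d^{-1/4}$ on $\{0\}\cup[r,2]$.

*Proof.* Assume $d\ge16$, since otherwise the bound is trivial. By [17], $\phi=\int\Omega_t\,d\mu(t)$, where $\Omega_\infty=g_\infty$ and
$$\Omega_t(|x|)=\mathbb E\exp\big(i\sqrt{2td}\,\langle U,x\rangle\big)$$
for $U$ uniform on the sphere. It suffices to compare the matrix $\boldsymbol\Omega_t$ of $\Omega_t$ with $\mathbf G_t$.

Since $\mathbb E\langle U,x\rangle^2\le1/d$, (S2) gives $\|\boldsymbol\Omega_t-\boldsymbol\Omega_{t'}\|_S\le2\sqrt2\,|\sqrt t-\sqrt{t'}|$. Also $g_t=\mathbb E\,\Omega_{t\chi_d^2/d}$ and $\mathbb E|1-\chi_d/\sqrt d|\le\sqrt{2/d}$. Hence $\|\boldsymbol\Omega_t-\mathbf G_t\|_S\le4\sqrt{t/d}$, which settles the case $t\le\sqrt d$.

For $t>\sqrt d$ use
$$\Omega_t(h)=c_d\int_{-1}^1e^{ih\sqrt{2td}\,s}(1-s^2)^{(d-3)/2}ds,\qquad c_d\le\sqrt d.$$
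Replace $[-\frac12,\frac12]$ by the other three sides of the rectangle of height $d^{-1/2}$ above it. On the top side $|1-s^2|\le1+1/d$, and on the rest of the path $|1-s^2|\le0.9$. Therefore
$$|\Omega_t(h)|\le2\sqrt d\,\big(0.9^{(d-3)/2}+e^{-h\sqrt{2t}}\big).$$
All off-diagonal entries of $\boldsymbol\Omega_t$ and $\mathbf G_t$ are thus at most $C\exp(-cd^{1/4})$ in absolute value. The diagonals agree, so (S1) gives the bound. The last assertion follows by taking sets of two points. ∎

The last lemma is a density increment argument, in the spirit of the decomposition of datasets in [3].

**Lemma 12.** Every $r$-separated set of $N\ge4$ points in the unit ball has a subset of $n\ge\sqrt N$ points for which
$$\|\mathbf D'-z_0\mathbf J\|_F\le Cn/\sqrt{\log N}$$
with some $z_0\in[r^2/2,2]$.

*Proof.* Let $b=\frac12\log N$. Choose a nonempty subset $Y$ maximizing $\log|Y|-bR(Y)^2$, where $R(Y)$ is the radius of its smallest enclosing ball. Comparison with the whole set gives $n=|Y|\ge\sqrt N$. Hence $R=R(Y)\in[r/2,1]$. Move the center of the ball to the origin.

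By maximality, a ball of squared radius $R^2-s$ contains at most $ne^{-bs}$ points of $Y$. For a unit vector $v$, the set $\{y\in Y:\langle y,v\rangle\ge\sqrt s\}$ lies in such a ball. So does $\{y\in Y:|y|^2\le R^2-s\}$. Integrating these tail bounds gives
$$\frac1n\sum_{y\in Y}\langle y,v\rangle^2\le\frac2b,\qquad\frac1n\sum_{y\in Y}(R^2-|y|^2)^2\le\frac2{b^2}.$$
Take $z_0=2R^2$ and use $|x-y|^2-z_0=(|x|^2-R^2)+(|y|^2-R^2)-2\langle x,y\rangle$. ∎

## Appendix B. Proofs

### Proof of Theorem 1

On the disc $|z-3|\le3$ we have $|F|\le C_0=C_0(w)$. We may therefore assume that $N\ge4$. Put $\delta=\|F[\mathbf D]\|_*/N$. By (S4), after passing to a subset of $n\ge N/2$ locations,
$$\|F[\mathbf D]\|_S\le2\delta.$$
In particular, $|F(0)|\le2\delta$. It remains to bound $s=\max_{[r^2,4]}|F|$, which we may assume is positive.

Apply Lemma 10 to $F(3+3y)/C_0$, with $a=1-r^2/6$ and $b=1-r^2/12$. This gives a circle $\mathcal C=\{|\zeta-3|=3R\}$, with $a\le R\le b$, on which
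$$|F(\zeta)|\ge\kappa:=C_0(s/C_0)^B.$$
The interval $[r^2,4]$ lies strictly inside $\mathcal C$, the origin lies outside, and $\mathrm{Re}\,\zeta\ge r^2/4$ on $\mathcal C$. If $\kappa\le4\delta$, the theorem follows. Suppose that $\kappa>4\delta$.

For $\zeta\in\mathcal C$, let $\mathbf R(\zeta)$ be the matrix with entries
$$\frac1{\zeta-D_{ij}}=\frac{F(\zeta)-F(D_{ij})}{\zeta-D_{ij}}\cdot\frac1{F(\zeta)-F(D_{ij})}.\tag{3}$$
The second factor is the $(i,j)$ entry of $\sum_{k\ge0}F(\zeta)^{-k-1}F[\mathbf D]^{\circ k}$. By (S1), this matrix has $S$-norm at most $2/\kappa$.

For the first factor use
$$\frac{e^{-t\zeta}-e^{-tz}}{\zeta-z}=-\int_0^te^{-u\zeta}e^{-(t-u)z}\,du.$$
Since $\|\mathbf G_{t-u}\|_S=1$, the exponential part of $F$ contributes at most $1/\mathrm{Re}\,\zeta\le4/r^2$ to the $S$-norm. The polynomial part contributes at most $C$, since $\|\mathbf D\|_S\le4$. Hence (3) gives $\|\mathbf R(\zeta)\|_S\le C/\kappa$.

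Cauchy's formula, applied to each entry, shows that for every integer $k\ge0$
$$(\mathbf J-\mathbf D/3)^{\circ k}-\mathbf I=\frac1{2\pi i}\oint_{\mathcal C}(1-\zeta/3)^k\,\mathbf R(\zeta)\,d\zeta.\tag{4}$$
Indeed, the off-diagonal entries of $\mathbf D$ lie inside $\mathcal C$, and both sides vanish on the diagonal. The right side of (4) has $S$-norm at most $Cb^k/\kappa$.

Choose $k=\lfloor\log(N/4)/\log(d+2)\rfloor$. Then $(\mathbf J-\mathbf D/3)^{\circ k}$ has rank at most $(d+2)^k\le n/2$. The left side of (4) therefore has the eigenvalue $-1$ with multiplicity at least $n/2$. By (S3), its $S$-norm is at least $\frac12$. It follows that
$$\kappa\le Cb^k\le CN^{-c/\log d},$$
which gives the required bound on $s$. ∎

### Proof of Theorem 2

Let $\Delta$ denote the difference between values at $\theta$ and $\theta'\ne\theta$, and put $E(z)=\Delta\phi_\theta(\sqrt z)$. Let $\nu_-$ and $\nu_+$ be the extreme values of $\nu$ on $\Theta$. All constants depend only on $\Theta$.

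*Step 1: A representation of $E$.* Termwise integration gives $m_\theta(t)=\int_0^\infty e^{-ts}v_\theta(s)\,ds$, where
$$v_\theta(s)=\tau s^\nu\sum_{k\ge0}\frac{(-\alpha s)^k}{k!\,\Gamma(\nu+k+1)}.$$
Fix a small $s_0\in(0,1)$. For $s\ge s_0$ we have $|\nabla_\theta v_\theta(s)|\le Ce^{s/2}$. Hence
$$\Big|\Delta m(t)-\int_0^{s_0}e^{-ts}\Delta v(s)\,ds\Big|\le C|\Delta\theta|e^{-s_0t}$$
for $t\ge1$. This also holds for $t\le1$, where both terms on the left are $O(|\Delta\theta|)$. Integrating against $e^{-tz}$ gives
$$E(z)=\int_0^{s_0}\frac{\Delta v(s)}{s+z}\,ds+E_1(z),\qquad z\ge0,\tag{5}$$
where $E_1$ is analytic for $\mathrm{Re}\,z>-s_0$ and bounded by $C|\Delta\theta|$ for $\mathrm{Re}\,z\ge-s_0/2$.

*Step 2: Removing the sign changes.* For small $s$,
$$\log v_\theta(s)=a+\nu\log s-bs+s^2\psi(\nu,b,s),$$
where $a=\log\{\tau/\Gamma(\nu+1)\}$, $b=\alpha/(\nu+1)$ and $\psi$ is smooth. The map $\theta\mapsto(a,\nu,b)$ is bi-Lipschitz on $\Theta$.

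Put $G=\Delta\log v$ and $H(s)=sG'(s)$. Then
$$H(s)=\Delta\nu-s\Delta b+O(s^2)(|\Delta\nu|+|\Delta b|),\qquad H'(s)=-\Delta b+O(s)(|\Delta\nu|+|\Delta b|).$$
If $\Delta\nu=\Delta b=0$, then $G$ is a nonzero constant. Otherwise, for $s_0$ small, $H$ has no zero in $(0,s_0]$ when $|\Delta\nu|\ge|\Delta b|$, and $H'$ has none when $|\Delta\nu|<|\Delta b|$. In all cases $G$ has at most two zeros there. Thus there is a polynomial $Q$ of degree at most two, with leading coefficient $\pm1$ and all roots in $(0,s_0)$, such that $Q\Delta v\ge0$ on $(0,s_0]$.

We claim that
$$\int_0^uQ\,\Delta v\,ds\ge c|\Delta\theta|u^{K_0}\quad(0<u\le s_0),\qquad K_0=\nu_++4.\tag{6}$$
Put $a_u=\Delta a+\Delta\nu\log u$ and $V=|a_u|+|\Delta\nu|+u|\Delta b|$. Then $V\ge cu|\Delta\theta|$, and for $\frac12\le y\le1$
$$G(uy)=a_u+\Delta\nu\log y-u\Delta b\,y+O(uV).$$
By compactness, every polynomial $P$ of degree at most two satisfies
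$$\int_{1/2}^1|P(y)|\,|c_1+c_2\log y+c_3y|\,dy\ge c(|c_1|+|c_2|+|c_3|)\int_{1/2}^1|P(y)|\,dy.$$
Take $P(y)=Q(uy)$, for which $\int_{1/2}^1|P|\ge cu^2$. The term $O(uV)$ is absorbed when $s_0$ is small. Since $|\Delta v|\ge cu^{\nu_+}|G|$ on $[u/2,u]$, inequality (6) follows.

*Step 3: Positive coefficients.* Let $F(z)=Q(-z)E(z)$. The quotient $\{Q(-z)-Q(s)\}/(s+z)$ is a polynomial with bounded coefficients. Thus (5) gives
$$F(z)=\int_0^{s_0}\frac{Q(s)\Delta v(s)}{s+z}\,ds+F_1(z),$$
where $F_1$ is analytic and is $O(|\Delta\theta|)$ on bounded subsets of $\mathrm{Re}\,z\ge-s_0/2$.

For $\lambda\in[2,4]$ expand $F(\lambda(1-\xi))=\sum_jF_j\xi^j$. The series converges absolutely on $[-1,1]$, because $\Delta v(s)/s$ is integrable near zero. Cauchy's estimate for $F_1$ yields
$$F_j\ge\int_0^{s_0}Q\,\Delta v\,\frac{\lambda^j}{(s+\lambda)^{j+1}}\,ds-C|\Delta\theta|(1+s_0/8)^{-j}.$$
Restrict the integral to $s\le1/j$ and apply (6). There is then $j_0=j_0(\Theta)$ such that
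$$F_j\ge c|\Delta\theta|j^{-K_0}\qquad(j\ge j_0).\tag{7}$$

*Step 4: Counting eigenvalues.* Let $1/\epsilon=\lceil L^{K_1}\rceil$, with $K_1$ chosen below, and let $m=\lfloor\epsilon N/\{8(d+2)^2\}\rfloor$. Let $\delta$ be the $(m+1)$-th largest singular value of $\mathbf T$.

The matrix $E[\mathbf D]$ differs from $\mathbf W^{\rm T}\mathbf S^{1/2}\mathbf T\mathbf S^{1/2}\mathbf W$ by a matrix of rank at most $2p$. Hence $E[\mathbf D]$ is the sum of a matrix of rank at most $m+2p$ and a matrix of nuclear norm at most $\delta\,\mathrm{tr}\,\mathbf S\le C\delta N$.

Divide $[0,1]$ into intervals of length $\epsilon$. One of them, with right endpoint $y_0$, contains $|x_i|^2$ for $n\ge\epsilon N$ locations. Keep only these, and lift them to the sphere of squared radius $1+y_0$ in $\mathbb R^{d+1}$ by
$$\tilde x_i=\big(x_i,\sqrt{1+y_0-|x_i|^2}\big).$$
The lifted points are $r$-separated, and $|\tilde x_i-(x_i,1)|\le\epsilon$. Their squared distance matrix is $\tilde{\mathbf D}=\lambda(\mathbf J-\boldsymbol\Xi)$, where $\lambda=2(1+y_0)$ and $\boldsymbol\Xi$ is a Gram matrix of unit vectors. The off-diagonal entries of $\boldsymbol\Xi$ lie in $[0,1-r^2/4]$.

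Let $\vartheta=\min(1,\nu_-)$. On the retained locations, (S2) gives
$$\|E[\tilde{\mathbf D}]-E[\mathbf D]\|_S\le3\int_0^\infty\min(1,\epsilon\sqrt t)\,|\Delta m(t)|\,dt\le C|\Delta\theta|\epsilon^\vartheta.$$
The matrix $Q[-\tilde{\mathbf D}]$ has rank at most $(d+2)^2$ and bounded $S$-norm. The matrix $\sum_{j<j_0}F_j\boldsymbol\Xi^{\circ j}$ has rank at most $(d+2)^{j_0}$. Applying (S3) to $F[\tilde{\mathbf D}]=Q[-\tilde{\mathbf D}]\circ E[\tilde{\mathbf D}]$ gives
$$\sum_{j\ge j_0}F_j\boldsymbol\Xi^{\circ j}=\mathbf A_1+\mathbf A_2,$$
where
$$\mathrm{rank}\,\mathbf A_1\le(m+2p)(d+2)^2+(d+2)^{j_0},\qquad\|\mathbf A_2\|_*\le Cn(\delta/\epsilon+|\Delta\theta|\epsilon^\vartheta).$$
By (1), this rank is at most $n/2$ if $K$ is large in terms of $K_1$ and $j_0$.

Take $j_1=j_0+\lceil4L\rceil$. Diagonal dominance gives $\boldsymbol\Xi^{\circ j_1}\succeq\mathbf I/2$. All Hadamard powers of $\boldsymbol\Xi$ are positive semidefinite, so (7) implies $\mathbf A_1+\mathbf A_2\succeq c|\Delta\theta|L^{-K_0}\mathbf I$. Taking the trace on the null space of $\mathbf A_1$ gives
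$$c|\Delta\theta|L^{-K_0}\le C(\delta/\epsilon+|\Delta\theta|\epsilon^\vartheta).$$
Since $L>2$, we can choose $K_1=K_1(\Theta)$ so that the last term is absorbed on the left. Thus $\delta\ge c\epsilon L^{-K_0}|\Delta\theta|$. The theorem follows from $\|\mathbf T\|_F^2\ge(m+1)\delta^2$. ∎

### Proof of Proposition 3

Work on $\mathbb S'$, and extend $\mathbf M$ by zero at the end. Put $\eta_1=\eta+d^{-1/4}$. If $\eta_1>1$, take $\mathbf M=0$. Assume now that $\eta_1\le1$.

The trend columns and the columns of $(\mathbf D')^{\circ j}$, $0\le j\le w$, span a space of dimension at most $p_1=p+(d+3)^w$. Let $\mathbf P$ be the orthogonal projection onto its complement.

*Step 1: Stability.* Let $E(z)=\sum c_ie^{-t_iz}$ with $\sum|c_i|\le1$. Let $F$ be $E$ minus its Taylor polynomial of degree $w$ at $z_0$. Since $|E^{(j)}(z)|\le j!\,z^{-j}$ for $z>0$, this polynomial has bounded coefficients, and
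$$|F(z)|\le C|z-z_0|^{w+1}\qquad\text{on }\{0\}\cup[r^2,4].$$
Hence $\|F[\mathbf D']\|_F\le Cn\eta/\sqrt{p_1}$. Also $\mathbf PE[\mathbf D']\mathbf P=\mathbf PF[\mathbf D']\mathbf P$. In particular, $\|\mathbf P\mathbf G_t\mathbf P\|_F\le Cn\eta$ for all $t\in[0,\infty]$.

The matrix $F[\mathbf D']-\mathbf PF[\mathbf D']\mathbf P$ has rank at most $2p_1$ and Frobenius norm at most $\|F[\mathbf D']\|_F$. Therefore
$$\|F[\mathbf D']\|_*\le\|\mathbf PE[\mathbf D']\mathbf P\|_*+Cn\eta.$$
Apply Theorem 1 to $F/C$. The contrast $\Lambda$ annihilates the Taylor polynomial, and $x^c\le\eta_1^{c/2}+x\eta_1^{-1/2}$ for all $x\ge0$. It follows that
$$\Big|\sum c_i\Lambda g_{t_i}\Big|\le\epsilon+R\,\Big\|\sum c_i\mathbf P\mathbf G_{t_i}\mathbf P\Big\|_*,$$
where $\epsilon=C(\eta_1^{c/2}+n^{-c/\log d})$ and $R=C\eta_1^{-1/2}/n$.

*Step 2: Duality.* Fix finitely many $t_i$, and consider the function
$$\sum_ic_i\{\Lambda g_{t_i}-\mathrm{tr}(\mathbf M_0\mathbf P\mathbf G_{t_i}\mathbf P)\}$$
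on the compact convex sets $\sum|c_i|\le1$ and $\|\mathbf M_0\|\le R$, with $\mathbf M_0$ symmetric. Operator and nuclear norms are dual, so Step 1 shows that its max-min value is at most $\epsilon$. By the minimax theorem, one $\mathbf M_0$ makes every expression in braces at most $\epsilon$ in absolute value.

By compactness, one $\mathbf M_0$ works for all finite $t$. By continuity, it also works for $t=\infty$. Thus $\mathbf M=\mathbf P\mathbf M_0\mathbf P$ satisfies
$$\mathbf M=\mathbf P\mathbf M\mathbf P,\qquad\|\mathbf M\|\le R,\qquad|\mathrm{tr}(\mathbf M\mathbf G_t)-\Lambda g_t|\le\epsilon\quad(0\le t\le\infty).\tag{8}$$

*Step 3: Bias and variance.* Let $\phi\in\Phi_d$. Lemma 11 and (S3) give $\|\mathbf C-\tilde{\mathbf C}\|_*\le Cnd^{-1/4}$. Integrating (8) against $\mu$ therefore bounds the bias by
$$\epsilon+C(Rn+1)d^{-1/4}\le\epsilon+C\eta_1^{1/2}.$$
The variance is
$$2\,\mathrm{tr}(\mathbf M\mathbf C\mathbf M\mathbf C)\le2R^2\|\mathbf P\mathbf C\mathbf P\|_F^2\le CR^2n^2\eta_1^2\le C\eta_1.$$
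The root mean squared error is thus at most $C\epsilon$, which proves the first assertion.

For the uniform assertion we may assume $d^{-1/4}\le\epsilon\le1$. By Lemma 11, on $[r,2]$ the variogram is within $C\epsilon$ of a function with Lipschitz constant $1/r$. Estimate it on a grid of spacing $\sqrt\epsilon$, and use the nearest grid point elsewhere. There are $O(\epsilon^{-1/2})$ grid points, so the expected supremum of the error is $O(\sqrt\epsilon)$. Replacing $c$ by a smaller constant completes the proof. ∎

### Proof of Theorem 4

Bounded $N$ is covered by enlarging $C$. If $N\le\exp(d^{1/8})$, apply Proposition 3 with $w=0$ and $p=1$ to the subset from Lemma 12. It has $n\ge\sqrt N$ and $\eta\le C/\sqrt{\log N}$. A volume comparison gives $N\le(3/r)^d$, so $d^{-c}\le C(\log N)^{-c}$.

For larger $N$, first keep only $\lfloor\exp(d^{1/8})\rfloor$ locations. The resulting error is at most $Cd^{-c}\le C(\log N)^{-c}$, with a smaller $c$. ∎

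### Proof of Theorem 5

The bound is trivial if $d$ is bounded or $N<d^{w+1}$. Otherwise use the first $n=\min(N,\lfloor\exp(d^{1/8})\rfloor)\ge d^{w+1}$ locations. Take $z_0=2$ for the sphere and $z_0=\frac23$ for the cube.

The spherical cap bound and Hoeffding's inequality, respectively, give
$$\mathbb P\big(\big||x_1-x_2|^2-z_0\big|>s\big)\le2e^{-cds^2}.$$
Hence the locations are $\frac12$-separated except with probability at most $n^2e^{-cd}$. Moreover, with $p$ replaced by its upper bound $(d+1)^w$,
$$\mathbb E\eta^2\le Cd^w(d^{-w-1}+1/n)\le C/d.$$
By Markov's inequality, $\eta\le d^{-1/4}$ except with probability $Cd^{-1/2}$. Now apply Proposition 3. ∎

### Proof of Theorem 6

Let $\boldsymbol\Xi=(\langle x_i,x_j\rangle)_{ij}$, so that
$$\mathbf G_t=e^{-2t}\sum_{j\ge0}\frac{(2t)^j}{j!}\boldsymbol\Xi^{\circ j}.\tag{9}$$
Compare the covariances $\frac13(g_\infty+g_1+g_0)$ and $\frac13(g_\infty+g_1+g_t)$, with matrices $\mathbf C$ and $\mathbf C'$. We have $3\mathbf C\succeq\mathbf J$ and $3\mathbf C\succeq e^{-2}2^j\boldsymbol\Xi^{\circ j}/j!$. Also $\mathrm{rank}\,\boldsymbol\Xi^{\circ j}\le d_0^j$. Consequently
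$$\|\mathbf C^{-1/2}(\mathbf C'-\mathbf C)\mathbf C^{-1/2}\|_F\le2t+e^2\sum_{j\ge1}(t\sqrt{d_0})^j\le\tfrac12$$
for $t=c/\sqrt{d_0}$. The two values of $\gamma(1)$ differ by $(1-e^{-t})/3$, so (G2) gives the first bound.

For the second bound let $k=\lceil4\log N/\log d\rceil$ and
$$E(z)=2^{-k-4}(1-e^{-z})(e^{-z}-e^{-2})^k.$$
This is an exponential sum whose coefficients have absolute sum at most $\frac18$. Split it as $E_+-E_-$ according to their signs, and put
$$\phi_\pm(h)=\tfrac12g_\infty(h)+E_\pm(h^2).$$
Both functions belong to $\Phi_d$, and both covariance matrices dominate $\mathbf I/2$. Their difference has zero diagonal. Its other entries are at most $d^{-k/4}/16\le1/(16N)$ in absolute value. Thus (G2) applies. The two values of $\gamma(1)$ differ by $E(1)\ge c9^{-k}\ge cN^{-9/\log d}$. ∎

### Proof of Corollary 7

Uniform points on the sphere in $\mathbb R^d$ satisfy $\mathbb P(\langle x_1,x_2\rangle\ge s)\le e^{-ds^2/2}$. If $\log N\le d^{1/4}$, the hypothesis of the second bound in Theorem 6 therefore holds with probability tending to one. If $\log N>d^{1/4}$, or if $d$ is bounded, then $N^{-9/\log d}\le Cd^{-1/2}$. This proves (ii).

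The same cap bound gives $N$ points that are $1$-separated on the unit sphere in dimension $d_0=\lceil16\log N\rceil$. Their risk is at least $c(\log N)^{-1/2}\ge cd^{-1/2}$. This proves (i) unless $d$ is large and $\log N\le d^{1/4}$. In that case use either this set or the $1$-separated set from the proof of (ii), whichever has larger risk.

Part (iii) follows from (i) and Theorem 4. ∎

### Proof of Theorem 8

(i) For $t\ge L$, diagonal dominance gives $\mathbf G_t\succeq\mathbf I/2$. Hence, under (1) with $K$ large,
$$\mathbf C_W(\theta')\succeq cL^{-\nu_+}\mathbf I\succeq N^{-1}\mathbf I\qquad(\theta'\in\Theta).$$
The first derivatives of $\mathbf C_W$ have operator norm at most $CN$. The event $|\mathbf Z_W|^2\le N^2$ has probability at least $1-C/N$, and on it $\ell_W$ has Lipschitz constant at most $CN^5$.

Take a net in $\Theta$ of mesh $cN^{-5}$, with at most $CN^{15}$ points. On the above event, the net point $\theta'$ nearest to $\hat\theta$ satisfies $\ell_W(\theta')\ge\ell_W(\theta)-1$. For each fixed $\theta'$, Markov's inequality, (G1) and Theorem 2 give
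$$\mathbb P_\theta\{\ell_W(\theta')\ge\ell_W(\theta)-1\}\le e^{1/2}\exp\Big(-\frac{N|\theta-\theta'|^2}{4d^2L^K}\Big).$$
Sum this over the net points with $|\theta-\theta'|^2\ge64d^2L^K\log N/N$. The sum is at most $C/N$. Enlarging $K$ proves (i).

(ii) Use the locations $l^{-1/2}\mathbf 1_I$, where $I$ runs over the $l$-element subsets of $\{1,\dots,d\}$. Their squared distances are $2-2|I\cap I'|/l$. The binomial theorem gives
$$\mathbf C(\theta)=\sum_{j=0}^la_j(\theta)\mathbf B_j,$$
where
$$(\mathbf B_j)_{II'}=\binom{|I\cap I'|}{j},\qquad a_j(\theta)=\int_0^\infty e^{-2t}(e^{2t/l}-1)^jm_\theta(t)\,dt.$$
The functions $a_j$ are positive, smooth and independent of $d$. The matrix $\mathbf B_j$ is the Gram matrix of the vectors that record which $j$-element sets are contained in $I$. It is therefore positive semidefinite, with rank at most $\binom dj$.

Apply the Borsuk–Ulam theorem to $(a_l,a_{l-1})$ on a sphere of small radius $s$ about the center of $\Theta$. This gives $\theta,\theta'$ at distance $2s$ for which both coefficients agree. The matrix
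$$\mathbf C(\theta)^{-1/2}\{\mathbf C(\theta')-\mathbf C(\theta)\}\mathbf C(\theta)^{-1/2}$$
then has operator norm at most $Cs$ and rank at most $\sum_{j\le l-2}\binom dj\le CN/d^2$. Take $s=cd/\sqrt N$ and apply (G2). ∎

### Proof of Theorem 9

We split the covariance by polynomial degree, as in [10]. By (9),
$$\mathbf C(\theta)=\sum_{j\ge0}a_j(\theta)\boldsymbol\Xi^{\circ j},\qquad a_j(\theta)=\int_0^\infty e^{-2t}\frac{(2t)^j}{j!}m_\theta(t)\,dt>0,$$
and $\sum_j|\nabla a_j|\le\int|\nabla_\theta m_\theta|\,dt\le C$.

Put $\kappa=\sqrt{6\log N/d}$, which is at most $d^{-1/4}$ for large $d$. For $j=\lceil4A\rceil+4$, diagonal dominance gives $\boldsymbol\Xi^{\circ j}\succeq\mathbf I/2$. Thus $\mathbf C\succeq c\mathbf I$.

Choose the integer $l\le A+1$ with $d^{l-1}\le\sqrt{kN}<d^l$. Choose a unit vector $u\in\mathbb R^3$ satisfying the two linear conditions
$$\partial_ua_l=0,\qquad\sum_{j>l}\partial_ua_j=0.$$
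Write $\partial_u\mathbf C=\mathbf A_1+\mathbf A_2$, where $\mathbf A_1$ contains the terms with $j<l$ and $\mathbf A_2$ those with $j>l$. The matrix $\mathbf C^{-1/2}\mathbf A_1\mathbf C^{-1/2}$ has bounded operator norm and rank at most $2d^{l-1}$. The matrix $\mathbf A_2$ has zero diagonal, and its other entries are at most $C\kappa^{l+1}$ in absolute value.

Let $V=\|\mathbf C^{1/2}\mathbf M\mathbf C^{1/2}\|_F$. Then $\mathrm{Var}_\theta(\mathbf Z^{\rm T}\mathbf M\mathbf Z)=2V^2$ and $\|\mathbf M\|_F\le CV$. The Cauchy–Schwarz inequality gives
$$|\mathrm{tr}(\mathbf M\mathbf A_1)|\le Cd^{(l-1)/2}V,\qquad|\mathrm{tr}(\mathbf M\mathbf A_2)|\le C\sqrt{kN}\,\kappa^{l+1}V.$$
The ratio in (2) is therefore at most
$$C\big(d^{l-1}+kN\kappa^{2l+2}\big)\le C\sqrt{kN}\Big\{1+\frac{(6A\log d)^{A+2}}d\Big\}\le C\sqrt{kN}.\qquad∎$$
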